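\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\ts}{\theta_\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{assume}{Assumption}
\numberwithin{equation}{section}

\title[Global Relative Entropy Minimization]{Global Relative Entropy
Minimization over Hilbert Spaces via Restarted Robbins-Monro}
\author{Claude}
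\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The best Gaussian approximation of a measure, in the sense of relative entropy,
solves a nonconvex problem, often in infinite dimensions. Existing convergence
theorems require some form of convexity, or else yield only a critical point. We
show that the global minimum can be computed, with no convexity, at a cost that
does not depend on the dimension. The starting point is that the ordinary
Robbins-Monro iteration comes within $O(n^{-1/2})$ of any given critical point,
at step $n$, with probability at least $n^{-\sigma^2/2}$, up to a constant and an
arbitrarily small loss in the exponent. Here $\sigma^2$ is the variance of the
noise at that point alone, and the exponent is sharp. Using restarts, we then
find a Gaussian within $\eps$ of the global minimum, over mean and covariance, in
$(S+\log\eps^{-1})^{O(S^2)}\eps^{-2}$ operations, where $S^2$ is a second moment
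bound on the noise. For fixed covariance we prove nearly matching lower bounds,
and we determine the number of evaluations of the potential that is needed. If
the optimal mean has Cameron-Martin norm at most $R$, then for a wide range of
$S$ this number is $\exp\{(\frac12+o(1))(R+2\sqrt{\log\eps^{-1}})^2\}$.
\end{abstract}

\maketitle

\section{Introduction}

In \cite{PSSW1,PSSW2}, Pinski, Simpson, Stuart and Weber studied measures on a
separable Hilbert space $\calH$ of the form
\begin{equation}
\label{e:target}
\frac{d\mu}{d\mu_0}=\frac{1}{Z_\mu}\exp\{-\Phi(u)\},\qquad \mu_0=N(m_0,C_0),
\end{equation}
and approximated them by the Gaussian $\nu$ that minimizes the relative entropy
$\calR(\nu||\mu)=\E^\nu[\log(d\nu/d\mu)]$. They showed that a minimizer exists,
and searched for it with the Robbins-Monro algorithm (RM), \cite{RM}. Simpson and
Watkins \cite{SW} proved that, for fixed covariance, a truncated form of RM
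converges in the Cameron-Martin space if it is confined to a trust region on
which the objective is strongly convex. They left open how such a region could be
found without detailed prior knowledge, and how the covariance could be included.
Behind both questions is a more basic one. Can the \emph{best} Gaussian be
computed for a multimodal target, at a cost that stays bounded as the
discretization is refined?

The finite dimensional problem, known as Gaussian variational inference, now has
a substantial theory. Rates of convergence to the minimizer are known for
log-concave targets, \cite{Lambert,Diao,Domke,Kim,LaiChen}, and lower bounds in
terms of the condition number appear in \cite{Park}. For smooth targets that are
not log-concave, \cite{Diao} obtains approximate critical points. The closest
result on global minimization that we know of is due to Xu and Campbell
\cite{XuCampbell}. They find the optimal Gaussian in a fixed dimension in the
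limit of large data, where the posterior is asymptotically normal and the
objective is convex near the optimum. For the different problem of sampling from
\eqref{e:target} with an $L$-Lipschitz potential, Vence-Nogueira \cite{Vence} has
shown that the dimension-free query complexity is $\Theta(Le^{L^2/8})$.

In this work we answer the question affirmatively. We keep the second moment
assumption of \cite{SW} and remove the convexity assumption. By contrast, global
minimization of a general smooth function has a cost that is exponential in the
dimension, \cite{NY}.

\subsection{Robbins-Monro}

Let $\nu_m$ be the translate of $\mu_0$ by a Cameron-Martin vector $m$, and let
$|\cdot|$ be the Cameron-Martin norm. The critical points of
$m\mapsto\calR(\nu_m||\mu)$ solve $m=-\E^{\nu_m}[C_0\Phi']$. With step sizes
$1/n$ and no truncation, the iteration of \cite{PSSW2,SW} is
\begin{equation}
\label{e:rm_mean}
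m^{(n)}=m^{(n-1)}-\tfrac1n\big(m^{(n-1)}+C_0\Phi'(u_n)\big),\qquad
u_n\sim\nu_{m^{(n-1)}},\quad m^{(0)}=0 .
\end{equation}
Fix any critical point $m_\star$. If the $u_n$ were drawn from $\nu_{m_\star}$
instead, then $m^{(n)}$ would be an average of independent vectors with mean
$m_\star$ and variance
\[
\sigma^2=\E^{\nu_{m_\star}}\big[|m_\star+C_0\Phi'|^2\big].
\]
This number is the relative Fisher information of $\nu_{m_\star}$ with respect to
$\mu$. The substitution costs only about $\sigma^2/(2n)$ in relative entropy at
step $n$. From this we deduce that the true iteration satisfies, for
$0<\eta<1$,
\begin{equation}
\label{e:intro_hit}
\PP\Big(|m^{(n)}-m_\star|^2\le\frac{\sigma^2}{\eta n}\Big)\ge
\Big(\tfrac12e^{-|m_\star|^2/2}(en)^{-\sigma^2/2}\Big)^{1/(1-\eta)} .
\end{equation}
Neither the dimension nor the barriers between $0$ and $m_\star$ appear. In
effect, RM searches the critical points as if they lay in a space of dimension
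$\sigma^2$.

In finite dimensions, it is classical that RM converges with positive probability
to any attractor that it can reach, \cite{Benaim}. Equations in which the
sampling law depends on the unknown are studied in \cite{DX} under a contraction
hypothesis. Estimate \eqref{e:intro_hit} is quantitative and needs no stability
of the root. Its proof combines a change of measure, in the spirit of asymptotic
coupling \cite{HMS}, with the averaging behind Maurey's lemma \cite{Pisier}. The
idea that the complexity of a set of gradients can replace the dimension is also
central to \cite{Eldan}, where low complexity is a hypothesis.

\subsection{Restarts and Trust Regions}

By \eqref{e:intro_hit}, a bounded number of short runs will produce a point near
the global minimizer. Near any point, the noise of RM reveals a subspace of
bounded dimension, off which the root finding problem is a contraction. This
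supplies the trust regions that \cite{SW} had to assume, and leaves an analytic
problem in boundedly many variables. We obtain a Gaussian within $\eps$ of the
global minimum in
\begin{equation}
\label{e:intro_cost}
(S+\log\eps^{-1})^{O(S^2)}\,\eps^{-2}
\end{equation}
operations, where $S^2$ is a second moment bound. The covariance may be optimized
along with the mean, and the minimizers may be degenerate or nonisolated. The
reduction is of Lyapunov-Schmidt type, as in \cite{AZ}, and the subspace is built
from second moments of derivatives, as in \cite{Zahm}.

For fixed covariance, we show that a cost exponential in $S^2$ is necessary, and
that the power $\eps^{-2}$ cannot be improved. If only evaluations of $\Phi$ and
$\Phi'$ are counted, we find the exact exponent. When the optimal shift has norm
at most $R$, the number required is
\begin{equation}
\label{e:intro_query}
\exp\Big\{\big(\tfrac12+o(1)\big)\big(R+2\sqrt{\log\eps^{-1}}\big)^2\Big\},
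\end{equation}
for $S$ in the range given in Theorem \ref{t:complexity}. The factor $e^{R^2/2}$
is the sample size that Chatterjee and Diaconis \cite{CD} identified for
importance sampling from one known translate. Our upper bound uses truncated
weights, as in \cite{CD,Ionides}. Our lower bounds hide a perturbation where
queries rarely find it, a method that goes back to \cite{Bakhvalov} and is also
used in \cite{Park}.

\subsection{Outline}

Section \ref{s:convergence} contains the assumptions and the global convergence
results, in an abstract form. Section \ref{s:kl} applies them to relative
entropy, giving our main results, Theorems \ref{t:kl} and \ref{t:complexity}.
Section \ref{s:examples} contains the examples that prove the lower bounds, along
with a path space problem. Section \ref{s:disc} discusses limitations.

\section{Global Convergence of Robbins-Monro}
\label{s:convergence}

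Let $(\Theta,|\cdot|)$ be a real separable Hilbert space with complexification
$\Theta_{\mathbb C}$. Let $U\subset\Theta$ be closed and convex with $0\in U$, let
$\Pi_U$ be the nearest point projection, and set
$U^+=\{\theta:\operatorname{dist}(\theta,U)<1\}$. Let
$(\nu_\theta)_{\theta\in U^+}$ be a measurable family of mutually equivalent
probability measures on a Polish space $X$. Given measurable maps
$T:X\to\Theta$ and $\Phi:X\to\R$, and a known function $\calE:U^+\to\R$, define
\[
G(\theta)=\E^{\nu_\theta}[T],\qquad f(\theta)=\theta-G(\theta),\qquad
J(\theta)=\E^{\nu_\theta}[\Phi]+\calE(\theta).
\]
A \emph{root} is a point $\ts\in U$ with $f(\ts)=0$. We seek the root with the
least value of $J$. The RM iteration, started at a given $\theta_0\in U$, is
\begin{equation}
\label{e:rm}
\theta_n=\Pi_U\Big(\theta_{n-1}-\tfrac1n\big(\theta_{n-1}-T(u_n)\big)\Big),
\end{equation}
where $u_n$ has law $\nu_{\theta_{n-1}}$ given the past.

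Throughout, $C$ and $c$ are positive universal constants that may change from
line to line, and $0<\eps\le1$. Our first two assumptions concern only the
approximating family.

\begin{assume}
\label{a:entropy}
For all $\theta,\theta'\in U$,
$\calR(\nu_{\theta'}||\nu_\theta)\le\frac12|\theta-\theta'|^2$.
\end{assume}

\begin{assume}
\label{a:analytic}
For each $\theta\in U$, the map $\ell_\theta(h)=d\nu_{\theta+h}/d\nu_\theta$
extends to a holomorphic map from the open unit ball of $\Theta_{\mathbb C}$ into
$L^4(\nu_\theta)$, with $\|\ell_\theta(h)\|_{L^4}\le5$.
\end{assume}

\begin{assume}
\label{a:bound}
There is a known $S\ge2$ such that $|\theta|\le S$ on $U$, and
\[
\E^{\nu_\theta}[|T|^2]\le S^2,\qquad \Var^{\nu_\theta}(\Phi)\le S^2,\qquad
\theta\in U^+ .
\]
For $\theta\in U$, the function $h\mapsto\calE(\theta+h)-\calE(\theta)$ extends
holomorphically to the open unit ball of $\Theta_{\mathbb C}$, with modulus at
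most $2S$.
\end{assume}

\begin{thm}
\label{t:hit}
Under Assumption \ref{a:entropy}, let $\ts$ be a root with
$\sigma^2=\E^{\nu_{\ts}}[|T-\ts|^2]<\infty$. For all $n\ge1$ and $0<\eta<1$,
\[
\PP\Big(|\theta_n-\ts|^2\le\frac{\sigma^2}{\eta n}\Big)\ge
\Big(\tfrac12e^{-|\theta_0-\ts|^2/2}(en)^{-\sigma^2/2}\Big)^{1/(1-\eta)} .
\]
\end{thm}

To measure cost, we count each of the following as one \emph{operation}: a draw
from some $\nu_\theta$; an evaluation of $\Phi$, $T$ or $\calE$; a vector
addition, scalar multiplication, inner product or application of $\Pi_U$; and an
arithmetic operation, comparison or square root in $\R$. Numbers that depend only
on the input parameters, such as interpolation nodes, are regarded as given.

\begin{thm}
\label{t:global}
Under Assumptions \ref{a:entropy}--\ref{a:bound}, for $0<\beta<1$, there is an
algorithm that uses at most
\[
(S+\log\eps^{-1})^{CS^2}\,\eps^{-2}\log^2(2/\beta)
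\]
operations and returns $\hat\theta\in U^+$ such that, for every root $\ts$,
\[
\PP\big(J(\hat\theta)\le J(\ts)+\eps\big)\ge1-\beta .
\]
\end{thm}

When $\Phi$ and $T$ are expensive, many runs of RM can share one set of
evaluations. Let $L_\theta=d\nu_\theta/d\nu_0$, chosen jointly measurable.

\begin{thm}
\label{t:reuse}
Under Assumptions \ref{a:entropy}--\ref{a:bound}, let $\delta=\eps/(400S^2)$, and
let $A\ge1$ satisfy $\nu_\theta(L_\theta>A)\le\delta^2$ for all $\theta\in U$.
There is an algorithm that evaluates $\Phi$ and $T$ at no more than
\[
CS^2A\delta^{-2}\log(A\delta^{-2})
\]
independent samples from $\nu_0$, and returns $\hat\theta\in U$ such that
$\PP(J(\hat\theta)\le J(\ts)+\eps)\ge4/5$ for every root $\ts$.
\end{thm}

We begin with two elementary lemmas, the first of which is standard.

\begin{lem}
\label{l:change}
For probability measures $\PP,\QQ$ and an event $\calA$ with $\QQ(\calA)>0$,
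\[
\PP(\calA)\ge\exp\{-(\calR(\QQ||\PP)+\log2)/\QQ(\calA)\}.
\]
\end{lem}

\begin{proof}
Restricting both measures to the partition $\{\calA,\calA^c\}$ does not increase
relative entropy. Hence
$\calR(\QQ||\PP)\ge-\QQ(\calA)\log\PP(\calA)-\log2$.
\end{proof}

\begin{lem}
\label{l:analytic}
Under Assumptions \ref{a:analytic} and \ref{a:bound}, let $\theta\in U$. Then
$G(\theta+h)$ and $J(\theta+h)$ extend holomorphically to $|h|<1$, with
$|J(\theta+h)-J(\theta)|\le7S$. On the complex ball $|h|\le1/2$, the map
$\ell_\theta$ is $10$-Lipschitz into $L^4$ and $J(\theta+\cdot)$ is
$14S$-Lipschitz. On $U$, the function $J$ is $14S$-Lipschitz and
$\theta\mapsto\E^{\nu_\theta}[\Phi]$ is $10S$-Lipschitz.
\end{lem}

\begin{proof}
The extensions are $G(\theta+h)=\E^{\nu_\theta}[T\ell_\theta(h)]$ and
\[
J(\theta+h)-J(\theta)=
\E^{\nu_\theta}\big[(\Phi-\E^{\nu_\theta}\Phi)\ell_\theta(h)\big]
+\big(\calE(\theta+h)-\calE(\theta)\big).
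\]
The two terms are bounded by $5S$ and $2S$. Cauchy's estimate gives the local
Lipschitz bounds, and the convexity of $U$ gives the global ones.
\end{proof}

We also use the median of means estimator, \cite{NY}: a mean can be estimated to
accuracy $\tau$, with probability $1-\beta$, from $Cs^2\tau^{-2}\log(2/\beta)$
independent samples, if the variance is at most $s^2$ and $\tau\le s$.

\subsection{Reaching a Root}

\begin{proof}[Proof of Theorem \ref{t:hit}]
There are three steps.
\begin{enumerate}[\upshape 1.]
\item By \eqref{e:rm}, $\theta_k$ is a function of $u_1,\dots,u_k$. Let $\PP$ be
the law of $(u_1,\dots,u_n)$ in the algorithm, and let
$\QQ=\nu_{\ts}^{\otimes n}$. Set $e_k=\E^\QQ[|\theta_k-\ts|^2]$. The projection
is nonexpansive and fixes $\ts$, so
\begin{equation}
\label{e:onestep}
k|\theta_k-\ts|\le\big|(k-1)(\theta_{k-1}-\ts)+T(u_k)-\ts\big| .
\end{equation}
Under $\QQ$, the vector $T(u_k)-\ts$ is centered and independent of
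$\theta_{k-1}$. Thus $k^2e_k\le(k-1)^2e_{k-1}+\sigma^2$, and $e_k\le\sigma^2/k$
for $k\ge1$.

\item By the chain rule for relative entropy and Assumption \ref{a:entropy},
\[
\calR(\QQ||\PP)=\sum_{k=0}^{n-1}\E^\QQ\big[\calR(\nu_{\ts}||\nu_{\theta_k})\big]
\le\frac12\sum_{k=0}^{n-1}e_k
\le\frac{|\theta_0-\ts|^2}{2}+\frac{\sigma^2}{2}\log(en).
\]

\item By Markov's inequality, the event in the theorem has $\QQ$-probability at
least $1-\eta$. Now apply Lemma \ref{l:change}. \qedhere
\end{enumerate}
\end{proof}

We record two consequences. The hypothesis in the second is the local convexity
condition of \cite{SW}, but the algorithm is no longer told where it holds.

\begin{cor}
\label{c:roots}
Let Assumption \ref{a:entropy} hold.
\begin{enumerate}[\upshape (a)]
\item A bounded set of roots, at each of which the variance of $T$ is at most
$\sigma^2$, has upper box dimension at most $\sigma^2$.
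\item Let Assumption \ref{a:bound} hold too, and let $\ts$ and $\sigma^2$ be as
in Theorem \ref{t:hit}. Suppose that for some $\rho>0$ and every $0<a<\rho$,
\[
\inf\{\inner{\theta-\ts}{f(\theta)}:\theta\in U,\ a\le|\theta-\ts|\le\rho\}>0 .
\]
Then, with $n_0=\lceil12S^2/\rho^2\rceil$,
\[
\PP(\theta_n\to\ts)\ge\tfrac18e^{-|\theta_0-\ts|^2}(en_0)^{-\sigma^2}.
\]
\end{enumerate}
\end{cor}

\begin{proof}
(a) Take roots in the set at mutual distances greater than $r$, and let
$n=1+\lfloor4\sigma^2/(\eta r^2)\rfloor$. The corresponding events in Theorem
\ref{t:hit} are disjoint. Their number is therefore $O(r^{-\sigma^2/(1-\eta)})$
as $r\to0$. Let $\eta\to0$.

(b) By Theorem \ref{t:hit} with $\eta=1/2$, we have
$|\theta_{n_0}-\ts|^2\le2S^2/n_0$ with at least twice the stated probability.
Condition on this event, and let
$W_k=|\theta_k-\ts|^2+4S^2\sum_{j>k}j^{-2}$. Then $W_{n_0}\le\rho^2/2$ and
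\[
\E[W_{k+1}\mid u_1,\dots,u_k]\le
W_k-\tfrac{2}{k+1}\inner{\theta_k-\ts}{f(\theta_k)} .
\]
Stopped when $|\theta_k-\ts|$ first exceeds $\rho$, the sequence
$(W_k)_{k\ge n_0}$ is a nonnegative supermartingale. By the maximal inequality,
it is never stopped with probability at least $1/2$. On that event, almost
surely, $|\theta_k-\ts|$ converges and
$\sum_k k^{-1}\inner{\theta_k-\ts}{f(\theta_k)}<\infty$. The hypothesis forces
the limit to be zero.
\end{proof}

\subsection{Constructing Trust Regions}

In this subsection Assumptions \ref{a:analytic} and \ref{a:bound} hold, and
$\bar\theta\in U$ is a given point. Set
\[
\gamma=\tfrac1{80},\qquad d_0=\lceil3S^2/\gamma^2\rceil,\qquad
r_0=\frac{1}{8\sqrt{d_0}} .
\]

\begin{lem}
\label{l:subspace}
In $S^C$ operations one can compute an orthonormal basis of a subspace
$V\subset\Theta$, of dimension at most $d_0$, with the following property. With
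probability at least $9/10$, the map $h\mapsto\Pi^\perp G(\bar\theta+h)$ is
$\frac14$-Lipschitz on the complex ball $|h|\le1/2$. Here $\Pi^\perp$ is the
orthogonal projection onto $V^\perp$.
\end{lem}

\begin{proof}
There are two steps. Expectations of functions on $X$ are taken under
$\nu_{\bar\theta}$.
\begin{enumerate}[\upshape 1.]
\item Let $\Lambda=S^3/\gamma^2$, $T_\Lambda=T1_{|T|\le\Lambda}$ and
$\Sigma=\E[T_\Lambda\otimes T_\Lambda]$, so that $\tr\Sigma\le S^2$. The
empirical version $\hat\Sigma$ from $N$ samples has mean square error at most
$\Lambda^2S^2/N$ in the Hilbert-Schmidt norm. Thus for some $N\le CS^8$, with
probability at least $9/10$, $\|\hat\Sigma-\Sigma\|\le\gamma^2/3$.

Start with $V=\{0\}$. While $\dim V<d_0$ and some unit vector $w\perp V$ has
$\inner{\hat\Sigma w}{w}>2\gamma^2/3$, adjoin $w$ to $V$. Symmetric Gaussian
elimination on the span of the samples finds such a vector if there is one. On
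the above event, each adjoined vector has $\inner{\Sigma w}{w}>\gamma^2/3$. The
loop therefore ends with $\dim V<d_0$, and
$\|\Pi^\perp\Sigma\Pi^\perp\|\le\gamma^2$.

\item On this event, for complex $\xi\in L^4$, the Cauchy-Schwarz and H\"older
inequalities give
\[
|\Pi^\perp\E[T\xi]|\le\gamma\|\xi\|_{L^2}
+S\,\nu_{\bar\theta}(|T|>\Lambda)^{1/4}\|\xi\|_{L^4}\le2\gamma\|\xi\|_{L^4},
\]
since $\nu_{\bar\theta}(|T|>\Lambda)\le S^2/\Lambda^2$. Take
$\xi=\ell_{\bar\theta}(h)-\ell_{\bar\theta}(h')$ and use Lemma \ref{l:analytic}.
The Lipschitz constant is at most $20\gamma=1/4$. \qedhere
\end{enumerate}
\end{proof}

We will need the following result of Renegar, \cite[Theorem 1.1]{Renegar}.
Whether $s$ polynomial inequalities of degree at most $D\ge2$ in $d$ real
variables have a common solution can be decided with $(sD)^{O(d)}$ arithmetic
operations and comparisons.

\begin{prop}
\label{p:local}
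There is a procedure that uses at most $(S+\log\eps^{-1})^{CS^2}\eps^{-2}$
operations and returns $\hat\theta$ with $|\hat\theta-\bar\theta|\le1/2$. If
$\ts$ is a root with $|\ts-\bar\theta|\le r_0$, then
$J(\hat\theta)\le J(\ts)+\eps$ with probability at least $4/5$.
\end{prop}

\begin{proof}
Compute $V$ as in Lemma \ref{l:subspace}, identify it with $\R^d$, and let
$Y=[-r_0,r_0]^d\subset\{|y|\le1/8\}$. Every loop below has a prescribed length,
so the cost bound always holds. For the error analysis, we assume the conclusion
of the lemma and that $h_\star=\ts-\bar\theta$ has norm at most $r_0$. There are
four steps; if $d=0$, only the first two are needed.
\begin{enumerate}[\upshape 1.]
\item For $y\in V_{\mathbb C}$ with $|y|<1/4$ and $z\in V^\perp_{\mathbb C}$ with
$|z|\le1/4$, let
\[
\Gamma_y(z)=\Pi^\perp\big(G(\bar\theta+y+z)-\bar\theta\big).
\]
Since $G(\bar\theta+h_\star)-\bar\theta=h_\star$, we have
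$|\Gamma_y(z)|\le r_0+\frac14(\frac12+r_0)\le\frac14$. So $\Gamma_y$ is a
contraction of the ball $|z|\le1/4$. Its fixed point $z(y)$ is the uniform limit
of the Picard iterates from $0$. Hence it is holomorphic in $y$, and real for
real $y$. Define
\[
\varphi(y)=J(\bar\theta+y+z(y)).
\]
This function is holomorphic on $|y|<1/4$, with $|\varphi-J(\bar\theta)|\le7S$.
By Cauchy's estimates it is $56S$-Lipschitz on $Y$, and its Taylor polynomial of
degree $k$ at $0$ approximates it on $Y$ to within $7S2^{-k}$. The point
$y_\star=h_\star-\Pi^\perp h_\star$ lies in $Y$, and
$z(y_\star)=\Pi^\perp h_\star$ by uniqueness. Therefore
\begin{equation}
\label{e:reduced}
\min_Y\varphi\le J(\ts).
\end{equation}

\item For $y\in Y$, we compute $z(y)$ by RM on the trust region
$U_1=\{z\in V^\perp:|z|\le1/4\}$. Starting from $z_0=0$, let
\[
z_n=\Pi_{U_1}\Big(z_{n-1}-\tfrac1n\big(z_{n-1}-\Pi^\perp(T(u_n)-\bar\theta)\big)\Big),
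\qquad u_n\sim\nu_{\bar\theta+y+z_{n-1}} .
\]
With $e_n=\E[|z_n-z(y)|^2]$, the contraction property gives
\[
e_n\le\big(1-\tfrac{3}{4n}\big)^2e_{n-1}+S^2/n^2 .
\]
We have $e_1\le3S^2$, and $3(n-\frac34)^2/(n-1)+1\le3n$ for $n\ge2$. By
induction, $e_n\le3S^2/n$.

Let $0<\tau,\beta_1<1$. By Chebyshev's inequality and Lemma \ref{l:analytic},
$CS^4/(\tau^2\beta_1)$ operations suffice to compute $\hat z\in U_1$ and, by
averaging samples of $\Phi$, a number $\hat\varphi(y)$, such that
\begin{equation}
\label{e:evaluate}
|J(\bar\theta+y+\hat z)-\varphi(y)|\le\tau,\qquad
|\hat\varphi(y)-\varphi(y)|\le\tau
\end{equation}
with probability at least $1-\beta_1$.

\item Choose an integer $2\le k\le C(S^3+\log\eps^{-1})$ such that
$M=(k+1)^{d_0}$ satisfies $14SM2^{-k}\le\eps/10$. Then
$M\le(S+\log\eps^{-1})^{CS^2}$. Take $\tau=\eps/(10M)$ and
$\beta_1=1/(10M+10)$.

Compute $\hat\varphi$ on the tensor grid in $Y$ with $k+1$ Chebyshev nodes in
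each coordinate, and let $p$ be the interpolating polynomial. The Lebesgue
constant in one variable is at most $1+\frac2\pi\log(k+1)\le k+1$. So the
interpolation operator has norm at most $M$, and it reproduces the Taylor
polynomial from step 1. If \eqref{e:evaluate} holds at every node, then
\[
\max_Y|p-\varphi|\le(1+M)7S2^{-k}+M\tau\le\eps/5 .
\]

\item It follows that $\min_Yp\in[p(0)-8S,p(0)]$. By bisection of this interval,
using Renegar's theorem, find $s$ with $\min_Yp\le s\le\min_Yp+\eps/5$. By
bisection of $Y$, find a box of diameter at most $\eps/(280S)$ that meets
$\{p\le s\}$. This takes $Cd\log(S/\eps)$ decisions, each of cost
$(dk)^{O(d)}$. The center $\hat y$ of the box satisfies
\[
\varphi(\hat y)\le s+2\eps/5\le\min_Y\varphi+4\eps/5 .
\]
Apply step 2 at $\hat y$, and return $\hat\theta=\bar\theta+\hat y+\hat z$. By
\eqref{e:reduced} and \eqref{e:evaluate}, $J(\hat\theta)\le J(\ts)+\eps$.

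Lemma \ref{l:subspace} fails with probability at most $1/10$. Step 2 is used at
most $M+1$ times, with total failure probability at most $1/10$ and total cost at
most $CS^4M^4\eps^{-2}$. The remaining cost is at most $M^C$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Global Convergence}

\begin{proof}[Proof of Theorem \ref{t:global}]
A \emph{trial} consists of $n=\lceil2S^2/r_0^2\rceil\le CS^4$ steps of
\eqref{e:rm} from $\theta_0=0$, followed by the procedure of Proposition
\ref{p:local} at $\bar\theta=\theta_n$, with accuracy $\eps/2$. At any root,
$|\ts|\le S$ and $\sigma\le S$. By Theorem \ref{t:hit} with $\eta=1/2$, a trial
returns a point with $J\le J(\ts)+\eps/2$ with probability at least
\[
p_0=\tfrac15e^{-S^2}(en)^{-S^2}\ge S^{-CS^2}.
\]
Run $N=\lceil p_0^{-1}\log(2/\beta)\rceil$ independent trials. With probability
at least $1-\beta/2$, one succeeds. Estimate $J$ at each output by the median of
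means, with accuracy $\eps/4$ and failure probability $\beta/(2N)$. Return the
output with the least estimate. Adding the errors and the costs gives the
theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:reuse}]
There are five steps.
\begin{enumerate}[\upshape 1.]
\item Let $w_\theta=\min\{L_\theta,A\}/(2A)\le1/2$. If $g$ is scalar or vector
valued with $\E^{\nu_\theta}[|g|^2]\le s^2$, then the Cauchy-Schwarz inequality
and the bound $2Aw_\theta\le L_\theta$ give
\begin{equation}
\label{e:weights}
\big|\E^{\nu_0}[2Aw_\theta g]-\E^{\nu_\theta}[g]\big|\le s\delta,\qquad
\E^{\nu_0}\big[w_\theta|2Ag|^2\big]\le2As^2 .
\end{equation}
Let $n=\lceil A/\delta^2\rceil$, and draw $\mathbf u=(u_1,\dots,u_n)$ from
$\nu_0^{\otimes n}$. Starting from $\theta_0=0$, run \eqref{e:rm} with $T(u_k)$
replaced by $2Ab_kT(u_k)$. Here $b_k$ is a Bernoulli variable with mean
$w_{\theta_{k-1}}(u_k)$. Let $\PP$ be the joint law of the $u_k$ and $b_k$. Let
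$\QQ$ be their law when the mean of $b_k$ is $w_{\ts}(u_k)$ instead.

\item Under $\QQ$, the vectors $2Ab_kT(u_k)$ are independent and identically
distributed. By \eqref{e:weights}, their mean is within $S\delta$ of $\ts$ and
their variance is at most $2AS^2$. With $e_k=\E^\QQ[|\theta_k-\ts|^2]$, the
analogue of \eqref{e:onestep} gives
\[
k^2e_k\le\big((k-1)\sqrt{e_{k-1}}+S\delta\big)^2+2AS^2 .
\]
By induction, $k\sqrt{e_k}\le kS\delta+S\sqrt{2Ak}$. Since $n\le2A/\delta^2$,
\begin{equation}
\label{e:thinned}
e_k\le8AS^2/k,\qquad 1\le k\le n .
\end{equation}

\item Let
\[
\mathsf d(p,q)=p\log(p/q)-p+q=\int_q^p\frac{p-s}{s}\,ds .
\]
This function is homogeneous of degree one, and does not increase when both
arguments are truncated at $A$. The relative entropy of Bernoulli laws with means
$p,q\le1/2$ is $\int_q^p\frac{p-s}{s(1-s)}ds\le2\mathsf d(p,q)$. Moreover,
\[
2\E^{\nu_0}[\mathsf d(w_{\ts},w_\theta)]\le
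\frac{\E^{\nu_0}[\mathsf d(L_{\ts},L_\theta)]}{A}
=\frac{\calR(\nu_{\ts}||\nu_\theta)}{A}\le\frac{|\theta-\ts|^2}{2A}.
\]
Under $\QQ$, $u_k$ is independent of $\theta_{k-1}$. The chain rule and
\eqref{e:thinned} give
\[
\calR(\QQ||\PP)\le\frac{1}{2A}\sum_{k=0}^{n-1}e_k\le5S^2\log(en)=:H .
\]
Note that the factor $A$ in \eqref{e:thinned} has cancelled.

\item Let $\calA=\{|\theta_n-\ts|\le20S\delta\}$. By \eqref{e:thinned},
$\QQ(\calA^c)\le1/50$. The law of $\mathbf u$ is the same under $\PP$ and $\QQ$,
so $\calR(\QQ||\PP)$ is the mean of the conditional relative entropy given
$\mathbf u$. By Markov's inequality, outside a set of $\mathbf u$ of probability
at most $2/25$,
\[
\QQ(\calA\mid\mathbf u)\ge\tfrac12,\qquad
\calR\big(\QQ(\cdot\mid\mathbf u)\,||\,\PP(\cdot\mid\mathbf u)\big)\le25H .
\]
For such $\mathbf u$, Lemma \ref{l:change} gives
$\PP(\calA\mid\mathbf u)\ge\frac14e^{-50H}$. Repeat the run
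$N=\lceil16e^{50H}\rceil$ times, with the same $\mathbf u$ and fresh Bernoulli
variables. This needs no further evaluations of $T$. With probability at least
$22/25$, one of the $N$ end points is within $20S\delta$ of $\ts$, and so has
$J\le J(\ts)+280S^2\delta$.

\item Draw $u_0\sim\nu_0$. With probability at least $24/25$,
$|\Phi(u_0)-\E^{\nu_0}\Phi|\le5S$. In that case, by Lemma \ref{l:analytic},
$g=\Phi-\Phi(u_0)$ satisfies $\|g\|_{L^2(\nu_\theta)}\le6S+10S^2\le13S^2$ for all
$\theta\in U$.

Take one fresh set of $CA\delta^{-2}\log(50N)$ samples from $\nu_0$. Use it to
estimate $\E^{\nu_0}[2Aw_\theta g]$ at all $N$ end points, by the median of
means. By \eqref{e:weights} and a union bound, with probability at least $24/25$
this determines $J$ at every end point to within $26S^2\delta$. The end point
with the least estimate then has $J\le J(\ts)+332S^2\delta\le J(\ts)+\eps$. The
total failure probability is at most $1/5$, and
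$\log(50N)\le CS^2\log(A\delta^{-2})$. \qedhere
\end{enumerate}
\end{proof}

\section{Minimization of Relative Entropy}
\label{s:kl}

We return to \eqref{e:target}, with $C_0$ injective and $0<Z_\mu<\infty$. The
potential $\Phi$ is defined on a separable Banach space $X$, continuously
embedded in $\calH$, with $\mu_0(X)=1$. We use the Karhunen-Lo\`eve coordinates
$x_j=\lambda_j^{-1/2}\inner{u-m_0}{\phi_j}$, where $C_0\phi_j=\lambda_j\phi_j$.
Then $\mu_0=N(0,I)$ and the Cameron-Martin space is $\ell^2$, or a Euclidean
space if $\dim\calH<\infty$. Write $D\Phi$ and $D^2\Phi$ for the derivatives of
$\Phi$ along this space. Thus $D\Phi$ corresponds to $C_0\Phi'$, and
$|D\Phi|=\|\sqrt{C_0}\Phi'\|$.

By the Feldman-H\'ajek theorem, \cite{Bogachev}, every Gaussian with
$\calR(\nu||\mu)<\infty$ has the form
\[
\nu_\theta=N\big(m,(I+K)^{-1}\big),\qquad \theta=(m,K),
\]
where $m\in\ell^2$, $K$ is symmetric and Hilbert-Schmidt, and $I+K>0$. We have
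$\calR(\nu_\theta||\mu)=J(\theta)+\log Z_\mu$, with
\begin{gather}
\label{e:E}
\calE(\theta)=\calR(\nu_\theta||\mu_0)=\tfrac12|m|^2+\tfrac12\tr\omega(K),\\
\label{e:omega}
\omega(k)=\log(1+k)-\frac{k}{1+k}=\int_0^1\frac{tk^2}{(1+tk)^2}\,dt .
\end{gather}

\subsection{Application of Robbins-Monro}

For fixed covariance we take $K=0$, $\theta=m$ and $T=-D\Phi$, so that
\eqref{e:rm} is the projected form of \eqref{e:rm_mean}. For $S\ge R\ge2$, let
$\calP(R,S)$ be the class of potentials $\Phi\in C^1(X)$ such that:
\begin{itemize}
\item The infimum of $\calR(\nu_m||\mu)$ over all $m\in\ell^2$ is attained in the
ball $|m|\le R$.
\item For $|m|<R+1$, $\Phi\in L^2(\nu_m)$ and $\E^{\nu_m}[|D\Phi|^2]\le S^2$.
\end{itemize}
The bound on $D\Phi$ is a quantitative form of the moment hypothesis in
\cite[Theorem 3.1]{SW}.

For free covariance we take $T=(-D\Phi,D^2\Phi)$ and, for $R\ge2$ and
$0<\lambda\le1$,
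\[
U(R,\lambda)=\{(m,K):|m|^2+\|K\|_\HS^2\le R^2,\ I+K\ge\lambda I\}.
\]

\begin{thm}
\label{t:kl}
Consider either of the following cases.
\begin{itemize}
\item \emph{Fixed covariance.} $\Phi\in\calP(R,S)$, and $U=\{|m|\le R\}$.
\item \emph{Free covariance.} $\Phi\in C^2(X)$, $D^2\Phi$ takes Hilbert-Schmidt
values, and the infimum of $\calR(\nu||\mu)$ over all Gaussians is attained in
$U=U(R,\lambda)$. For $\theta\in U(R+1,\lambda/2)$, $\Phi\in L^2(\nu_\theta)$ and
\[
\E^{\nu_\theta}\big[|D\Phi|^2+\|D^2\Phi\|_\HS^2\big]\le M^2 .
\]
In this case set $\kappa=60\sqrt{1+R}/\lambda^2$ and $S=\kappa(M+R^2)$, and use
the norm $|\theta|=\kappa(|m|^2+\|K\|_\HS^2)^{1/2}$.
\end{itemize}
Then Assumptions \ref{a:entropy}--\ref{a:bound} hold, and every global minimizer
in $U$ is a root. Consequently, in
$(S+\log\eps^{-1})^{CS^2}\eps^{-2}\log^2(2/\beta)$ operations, one can compute a
Gaussian $\hat\nu$ such that, with probability at least $1-\beta$,
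\[
\calR(\hat\nu||\mu)\le\inf_\nu\calR(\nu||\mu)+\eps .
\]
The infimum is over all Gaussians with covariance $C_0$ in the first case, and
over all Gaussians in the second.
\end{thm}

\begin{proof}
There are five steps. Inner products are extended bilinearly to complex vectors.
We use the Gaussian Poincar\'e inequality,
$\Var^{\nu_\theta}(\Phi)\le\|(I+K)^{-1}\|\,\E^{\nu_\theta}[|D\Phi|^2]$, from
\cite[Chapter 5]{Bogachev}. We also use hypercontractivity,
\cite[Chapter 5]{Janson}: an element $q$ of the Wiener chaos of order at most two
satisfies $\|q\|_{L^p}\le(p-1)\|q\|_{L^2}$ for $p\ge2$.
\begin{enumerate}[\upshape 1.]
\item For fixed covariance, Assumption \ref{a:entropy} holds with equality. By
the Cameron-Martin formula,
$\ell_m(h)=\exp\{\inner{h}{x-m}-\frac12\inner{h}{h}\}$. This is entire in $h$,
with $L^4$ norm at most $e^{3|h|^2/2}$, and $e^{3/2}<5$. Assumption \ref{a:bound}
follows from the Poincar\'e inequality and $|\calE(m+h)-\calE(m)|\le R+\frac12$.
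Steps 2--4 treat free covariance.

\item Let $\theta,\theta'\in U$, $P=I+K$ and $P'=I+K'$. With
$B=P'^{-1/2}(K-K')P'^{-1/2}$,
\[
\calR(\nu_{\theta'}||\nu_\theta)=\tfrac12\inner{P(m-m')}{m-m'}
+\tfrac12\tr\big(B-\log(I+B)\big).
\]
Here $\|P\|\le1+R$, $I+B\ge\lambda/(1+R)$ and
$\|B\|_\HS\le\|K-K'\|_\HS/\lambda$. Since $b-\log(1+b)\le b^2/(1+b)$ and
$\kappa^2\ge(1+R)/\lambda^3$, Assumption \ref{a:entropy} holds.

\item Let $\theta\in U$ and $h=(h_1,h_2)$ with $|h|<1$. Set $a=P^{1/2}h_1$ and
$B=P^{-1/2}h_2P^{-1/2}$, so that $|a|,\|B\|_\HS\le1/60$. Under $\nu_\theta$,
$\xi=P^{1/2}(x-m)$ is a standard Gaussian sequence. For real $h$ we have
$\ell_\theta(h)=e^q$, where
\begin{align*}
q={}&\tfrac12\tr\big(\log(I+B)-B\big)-\tfrac12\inner{(I+B)a}{a}\\
&+\inner{(I+B)a}{\xi}-\tfrac12\sum_{i,j}B_{ij}(\xi_i\xi_j-\delta_{ij}).
\end{align*}
This formula is holomorphic in complex $h$, with values in the chaos of order at
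most two. With $r=1/60$, the four terms have $L^2$ norms at most $r^2$, $r^2$,
$2r$ and $r$. Hence $\|q\|_{L^2}\le1/15$, and
\[
\sum_{j\ge0}\frac{\|q^j\|_{L^4}}{j!}\le
1+\sum_{j\ge1}\frac{(4j/15)^j}{j!}\le\sum_{j\ge0}\Big(\frac{4e}{15}\Big)^j<5 .
\]
The exponential series converges uniformly in $L^4$, which proves Assumption
\ref{a:analytic}.

\item We have $U^+\subset U(R+1,\lambda/2)$. On this set
$\E^{\nu_\theta}[|T|^2]\le\kappa^2M^2\le S^2$ and
$\Var^{\nu_\theta}(\Phi)\le2M^2/\lambda\le S^2$. Also $|\theta|\le\kappa R\le S$
on $U$. For $\theta\in U$, complex $|h|<1$ and $0\le t\le1$, a Neumann series
gives $\|(I+t(K+h_2))^{-1}\|\le2/\lambda$. The integral in \eqref{e:omega} then
extends $\calE(\theta+h)$ holomorphically, with modulus at most
$\frac32(R+1)^2/\lambda^2\le S$. This proves Assumption \ref{a:bound}.

\item It remains to check the optimality conditions, which are classical in
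finite dimensions, \cite{OA}. Let $(m,K)\in U$ be a global minimizer. Take a unit
vector $e$, and set $v=P^{-1/2}e$ and $Z=\inner{\xi}{e}$. The Gaussian
$N(m+sv,P^{-1}+\tau v\otimes v)$ is obtained by changing the law of $Z$ from
$N(0,1)$ to $N(s,1+\tau)$. Differentiate its density at $s=\tau=0$, and integrate
by parts in $Z$. The derivatives of the mean of $\Phi$ in $s$ and $\tau$ are
\[
\E[\Phi Z]=\E\inner{D\Phi}{v},\qquad
\tfrac12\E[\Phi(Z^2-1)]=\tfrac12\E\inner{D^2\Phi\,v}{v}.
\]
Those of $\calE$ are $\inner{m}{v}$ and $-\frac12\inner{Kv}{v}$. Since $e$ is
arbitrary, $m=-\E[D\Phi]$ and $K=\E[D^2\Phi]$. For fixed covariance, use only the
derivative in $s$. In both cases the minimizer is a root, and Theorem
\ref{t:global} applies. \qedhere
\end{enumerate}
\end{proof}

The set $U$ requires no knowledge of the individual modes. Suppose that
$D=\E^{\mu_0}[\Phi]-\inf\Phi$ is finite. A minimizer exists by \cite{PSSW1}, and
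comparison with $\mu_0$ gives $\calE(\ts)\le D$. For fixed covariance, any
$R\ge\max\{2,\sqrt{2D}\}$ will do. For free covariance, each eigenvalue $k$ of
the optimal $K$ has $\omega(k)\le2D$, so $(4D+2)^{-1}\le1+k\le e^{2D+1}$. By
\eqref{e:omega}, $\omega(k)\ge\frac12e^{-4D-2}k^2$. We may therefore take
\begin{equation}
\label{e:apriori}
\lambda=(4D+2)^{-1},\qquad R=2+2\sqrt D\,e^{2D+1}.
\end{equation}

\subsection{The Number of Evaluations}

Now let $\calH$ be infinite dimensional, with the covariance fixed. A
\emph{query} at a point $u\in X$ returns $\Phi(u)$ and $D\Phi(u)$. Consider
adaptive randomized algorithms that, for every $\Phi\in\calP(R,S)$, return with
probability at least $2/3$ an \emph{$\eps$-minimizer}. By this we mean a vector
$\hat m$ with $J(\hat m)\le\inf_{\ell^2}J+\eps$. Let $N(R,S,\eps)$ be the least
query budget of such an algorithm, and set
\[
B=R+2\sqrt{\log\eps^{-1}} .
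\]

\begin{thm}
\label{t:complexity}
Along any sequence of parameters with $B\to\infty$, $S/B\to\infty$ and
$\log S=o(B^2)$,
\begin{equation}
\label{e:sharp}
\log N(R,S,\eps)=\big(\tfrac12+o(1)\big)B^2 .
\end{equation}
Furthermore, $N(R,4R,1)\ge e^{R^2/3}$ for all large $R$, and
$N(2,5,\eps)=\eps^{-2+o(1)}$ as $\eps\to0$.
\end{thm}

The last two statements show that, for fixed covariance, \eqref{e:intro_cost} is
optimal in $S$ up to a factor $\log S$ in the exponent, and optimal in $\eps$ up
to a factor $\eps^{-o(1)}$.

\begin{proof}
There are two steps.
\begin{enumerate}[\upshape 1.]
\item Let $\delta=\eps/(400S^2)$, $t=2\sqrt{\log\delta^{-1}}$ and
$A=\exp\{R^2/2+Rt\}$. Under $\nu_m$, $\log L_m$ has law $N(|m|^2/2,|m|^2)$. Hence
$\nu_m(L_m>A)\le e^{-t^2/2}=\delta^2$ for $|m|\le R$. Since
$A\delta^{-2}=e^{(R+t)^2/2}$, Theorems \ref{t:reuse} and \ref{t:kl} give, for all
values of the parameters,
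\[
N(R,S,\eps)\le CS^2(R+t)^2e^{(R+t)^2/2} .
\]
We have $R+t\le B+2\sqrt{\log(400S^2)}$. This proves the upper bound in
\eqref{e:sharp}, and the upper bound on $N(2,5,\eps)$.

\item The lower bound in \eqref{e:sharp} follows from Proposition \ref{p:needle}
below, with $d=\lfloor S^2/4\rfloor$. For $S=4R$ and $\eps=1$, the same choice
gives $\log N\ge(\frac25+o(1))R^2$. The lower bound on $N(2,5,\eps)$ is
Proposition \ref{p:tie}. \qedhere
\end{enumerate}
\end{proof}

\section{Examples}
\label{s:examples}

The first two subsections show that our estimates are sharp. In them the
covariance is fixed, and the potentials depend on finitely many of the
coordinates $x_j$.

\subsection{A Sphere of Roots}

On $\R^d$, $d\ge2$, let $\Phi(x)=-L|x|$, so that $T(x)=Lx/|x|$ almost everywhere.
Take $U=\R^d$. For a unit vector $e$ and $v\sim N(0,I)$, Taylor expansion gives
\[
q(r)=\E\Big[\frac{\inner{re+v}{e}}{|re+v|}\Big]=1-\frac{d-1}{2r^2}+o(r^{-2}),
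\qquad r\to\infty .
\]
If $L=r/q(r)$, then every point of the sphere $|m|=r$ is a root, and
$\sigma^2=L^2-r^2\to d-1$. So the dimension bound in Corollary \ref{c:roots} is
asymptotically attained. When $\theta_0=0$, the law of $\theta_n$ is rotation
invariant. The probability in Theorem \ref{t:hit} is then $O(n^{-(d-1)/2})$, and
the coefficient $1/2$ in the exponent $\sigma^2/2$ cannot be reduced.

\subsection{Hidden Wells}

Fix a smooth function $0\le\psi\le1$, compactly supported in $(0,1)$, with
$\psi=1$ on $[\frac13,\frac23]$ and $|\psi'|\le4$. The two bounds below remain
true if a query returns all derivatives of $\Phi$.

\begin{prop}
\label{p:needle}
There is a universal $C_1$ such that the following holds. Let $d\ge C_1$ be an
integer with $S\ge\sqrt d+R+C_1$, and let $b=\max\{R+1,B-8\}$. Then
\[
N(R,S,\eps)\ge\frac12\exp\Big\{\frac{b^2}{2}\cdot
\frac{d}{(\sqrt d+1)^2+(b+2)^2}\Big\}.
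\]
\end{prop}

\begin{proof}
We put a shallow well in a random direction of an almost flat landscape. There
are four steps. Let $Z$ be a standard normal variable with density $\mathsf n$,
and let $t=b-R\ge1$.
\begin{enumerate}[\upshape 1.]
\item Set
\[
g(y)=\psi(y-b-1)-\rho\,\psi(y-b),\qquad w(s)=\E[g(s+Z)],
\]
with $\rho$ chosen so that $w(R)=0$. Comparing Gaussian densities gives
$e^{-t-3/2}\le\rho\le1$. Put $\zeta=y-b-1$. Then $g$ is supported in
$|\zeta|\le1$, and $\zeta g\ge0$. Using $w(R)=0$,
\begin{equation}
\label{e:w}
w(R-r)=e^{-r^2/2-r(t+1)}\int g(y)\big(e^{-r\zeta}-1\big)\mathsf n(y-R)\,dy .
\end{equation}
The integrand has constant sign, and $w(s)$ has the sign of $s-R$. Keeping only
$y-b\in[\frac13,\frac23]$ gives
\begin{equation}
\label{e:depth}
|w(R-1)|\ge ce^{-t^2/2-3t}.
\end{equation}
For $r\ge1$ and $|\zeta|\le1$, we have
$|e^{-r\zeta}-1|\le re^{r-1}|e^{-\zeta}-1|$. Also $re^{-(r^2-1)/2}\le1$. So
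\eqref{e:w} gives $|w(R-r)|\le e^{-(r-1)t}|w(R-1)|$. As $R\ge2$,
\begin{equation}
\label{e:decay}
|w(s)|\le\tfrac23|w(R-1)|,\qquad s\le\tfrac12 .
\end{equation}

\item Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,\sqrt d]$ and
to $0$ beyond $\sqrt d+1$, with $|\chi'|\le2$. For a unit vector $e\in\R^d$ and
$x\in\R^d$, write $x_\perp=x-\inner{x}{e}e$. With $\alpha=\eps/R^2$ and
$a=C_2e^{(t-1)^2/4}$, define
\[
\Phi_0(x)=-\tfrac12(1-\alpha)|x|^2,\qquad
\Phi_e(x)=\Phi_0(x)+a\,g(\inner{x}{e})\chi(|x_\perp|).
\]
Here $C_2$ is a universal constant, chosen below. For $|m|<R+1$, the event
$\inner{x}{e}\ge b$ has $\nu_m$-probability at most $e^{-(t-1)^2/2}$. Hence
\[
\|D\Phi_e\|_{L^2(\nu_m)}\le\sqrt d+R+1+6C_2\le S
\]
if $C_1$ is large. The normalizing constant is finite because $\alpha>0$.

\item Coordinates of $m$ beyond the first $d$ only increase $J$, so we set them
to zero. Up to an additive constant,
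\[
J(m)=\tfrac\alpha2|m|^2+a\,w(\inner{m}{e})\bar\chi(m_\perp),\qquad
\bar\chi(m_\perp)=\E[\chi(|m_\perp+v_\perp|)],
\]
where $v\sim N(0,I)$. A symmetric convex set has the largest Gaussian measure
among its translates (Anderson's inequality, \cite{Bogachev}), so
$\bar\chi\le\bar\chi(0)$. Also $\bar\chi(0)\ge c$, by the central limit theorem.
By \eqref{e:depth} and the choice of $t$,
\[
\Delta:=a|w(R-1)|\bar\chi(0)\ge cC_2e^{-(t+8)^2/4}\ge cC_2e^{-21}\eps .
\]
Fix $C_2$ so that $\Delta\ge6\eps$. Then $J((R-1)e)\le\eps/2-\Delta$, and every
$\eps$-minimizer has $J(m)<-\frac23\Delta$. By \eqref{e:decay} and the sign of
$w$, it must satisfy
\[
\tfrac12<\inner{m}{e}<R,\qquad \bar\chi(m_\perp)>\tfrac23\bar\chi(0).
\]
Setting $m_\perp=0$ does not increase $J$ at such a point. So the infimum is
attained on the segment from $e/2$ to $Re$, and $\Phi_e\in\calP(R,S)$.

The variable $|m_\perp+v_\perp|^2$ has mean $d-1+|m_\perp|^2$ and variance
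$2(d-1)+4|m_\perp|^2$. By Chebyshev's inequality,
$\bar\chi(m_\perp)>\frac23\bar\chi(0)$ forces $|m_\perp|\le Cd^{1/4}$. Thus every
$\eps$-minimizer is nonzero and satisfies
\begin{equation}
\label{e:aligned}
\inner{m/|m|}{e}\ge cd^{-1/4}.
\end{equation}

\item Let $e$ be uniform on the unit sphere. For a fixed unit vector $e'$ and
$\tau\ge0$, we have $\PP(\inner{e}{e'}\ge\tau)\le e^{-d\tau^2/2}$,
\cite[Lemma 2.2]{Ball}. On the support of $\Phi_e-\Phi_0$,
$\inner{x}{e}\ge b$ and $|x|^2\le(\sqrt d+1)^2+(b+2)^2$. So a fixed point lies in
this support with probability at most
\[
p=\exp\Big\{-\frac{b^2}{2}\cdot\frac{d}{(\sqrt d+1)^2+(b+2)^2}\Big\}.
\]
Run an algorithm with a budget of $N$ queries on $\Phi_0$. Its queries and output
are independent of $e$. Except with probability $Np$, the run on $\Phi_e$ with
the same random input is identical. The output for $\Phi_0$ satisfies
\eqref{e:aligned} with probability at most $e^{-c\sqrt d}\le1/6$, if $C_1$ is
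large. Hence $2/3\le Np+1/6$. \qedhere
\end{enumerate}
\end{proof}

\begin{prop}
\label{p:tie}
For each integer $k\ge1$ there is $c_k>0$ such that
$N(2,5,\eps)\ge c_k\eps^{-2k/(k+2)}$ for all sufficiently small $\eps$.
\end{prop}

\begin{proof}
Use coordinates $(x_1,y)\in\R\times\R^k$. Given an integer $n$ and
$j\in\{0,\dots,n-1\}^k$, let $h_j$ be the $\mathbb Z^k$-periodic function equal
to $a_kn^{k/2-1}\prod_i\psi(ny_i-j_i)$ on $[0,1]^k$. These functions have
disjoint supports. The density of $N(m_y,I)$ modulo $\mathbb Z^k$ lies between
two positive constants that depend only on $k$. So for small $a_k$, both $h_j$
and $\nabla h_j$ have $L^2$ norm at most $1/2$ under every such Gaussian. The
mean $\bar h_j(m_y)$ is comparable to $n^{-1-k/2}$, uniformly in $j$ and $m_y$.
Choose $n$ comparable to $\eps^{-2/(k+2)}$ such that
$e^{-1/2}\bar h_j\ge4\eps$. Let
\[
\Phi_j^\pm=-\tfrac12(1-\eps)x_1^2\pm h_j(y)\sin x_1 .
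\]
For $|m|<3$, the gradient has $L^2(\nu_m)$ norm at most $\sqrt{10}+1<5$. Up to a
constant, and with the remaining coordinates of $m$ set to zero,
\[
J(m)=\tfrac\eps2m_1^2+\tfrac12|m_y|^2\pm e^{-1/2}\bar h_j(m_y)\sin m_1 .
\]
The minimum is at most $(\pi^2/8-4)\eps<-2\eps$. It is attained at a point with
$|m_1|\le\pi/2$ and, for small $\eps$, $|m_y|\le1$. So
$\Phi_j^\pm\in\calP(2,5)$, and every $\eps$-minimizer has $\pm\sin m_1<0$.

Choose $j$ and the sign uniformly at random, and compare with the run on the
unperturbed potential as above. An algorithm with $N$ queries finds the support
of $h_j$ with probability at most $Nn^{-k}$, and otherwise can only guess the
sign. Hence $2/3\le Nn^{-k}+1/2$.
\end{proof}

\subsection{Path Space Problem}

As in \cite{PSSW2,SW}, let $\mu_0$ be the law of a Brownian bridge on $[0,1]$
with prescribed end points. Take $X=C[0,1]$ and
\[
\Phi(u)=\int_0^1V(u(t))\,dt,
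\]
where $V\in C^2(\R)$ is bounded below and $V''$ has at most polynomial growth.
This includes every positive multiple of the double well $\frac14(4-u^2)^2$, for
which \cite{SW} obtains only local convergence.

Evaluation at $t$ is represented in the Cameron-Martin space by a vector $k_t$
with $|k_t|^2=t(1-t)\le1/4$. Then $D\Phi=\int V'(u(t))k_t\,dt$ and
$D^2\Phi=\int V''(u(t))k_t\otimes k_t\,dt$, so
\[
|D\Phi|\le\frac12\int_0^1|V'(u(t))|\,dt,\qquad
\|D^2\Phi\|_\HS\le\frac14\int_0^1|V''(u(t))|\,dt .
\]
Choose $R$ and $\lambda$ by \eqref{e:apriori}. For
$\theta\in U(R+1,\lambda/2)$, the variable $u(t)$ is Gaussian under $\nu_\theta$.
Its mean is within $(R+1)/2$ of $m_0(t)$, and its variance is at most
$1/(2\lambda)$. All the moment hypotheses of Theorem \ref{t:kl} follow.

The best Gaussian approximation, over mean and covariance, can therefore be
computed to accuracy $\eps$ in $\eps^{-2}(\log\eps^{-1})^{O(1)}$ operations as
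$\eps\to0$. The constants depend only on $V$ and the end points. A Galerkin
discretization replaces $k_t$ by an orthogonal projection of it, so the same
constants serve for every such discretization.

\section{Discussion}
\label{s:disc}

Global minimization of relative entropy over Gaussians has a dimension-free cost,
and for a fixed problem it can be carried out at the Monte Carlo rate, up to
logarithms. The underlying reason is that the unknown enters the noise only
through the law of the sample. Steering the iteration toward a root then costs
little entropy, whatever the potential does elsewhere.

The bounds are worst case, and their constants are large. At the low temperatures
used in the numerical experiments of \cite{SW} they are far too large to guide a
computation, and \eqref{e:apriori} is especially crude. Theorem
\ref{t:complexity} shows that exponential dependence cannot be avoided without
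further structure. We have also counted operations on vectors and operators as
single steps, and the cost of each such step does depend on the discretization.

Several questions remain. Our lower bounds concern fixed covariance, and our
algorithm for free covariance uses second derivatives of $\Phi$. The algorithm of
Theorem \ref{t:reuse} makes few evaluations but many other operations, and we do
not know whether one method can attain both \eqref{e:intro_cost} and
\eqref{e:intro_query}. We also do not know whether the factor $\log S$ in the
exponent of \eqref{e:intro_cost} is needed.

\end{document}
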